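# The Price of Counterfactual Credit Attribution in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm that leans on someone's data ought to say so. *Counterfactual credit attribution (CCA)*, due to Livni, Moran, Nissim, and Pabbaraju (2024), makes this precise: the learner names $k$ training examples and must be stable, in the sense of differential privacy, with respect to all others. They asked whether $k$ can be independent of the sample size.

We settle this question for multiclass and partial concept classes. The answer is no. For classes of dimension $d$ and Littlestone dimension $\ell$, the worst-case credit needed to reach error $\alpha$ is
$$\Theta\big(\min\{\ell,\ d\log(1/\alpha)\}\big).$$
The lower bound holds for every sample size and every finite privacy parameter $\varepsilon$. Its simplest case is a partial class of Littlestone dimension one that is not privately learnable.

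We also show that with label noise, exact CCA needs $\widetilde\Theta(d/\alpha)$ credits for every binary class of VC dimension $d$. Any $\varepsilon>0$ reduces this to $O(d\log(1/\alpha))$.

## 1 Introduction

Acknowledging a source has a cost. Its owner may have to be found, asked, and paid. A learner that cites its whole training set is therefore of little use, while one that cites nothing must not depend much on anything.

Between these extremes lies a quantitative question: how short can an honest list of sources be? One might hope that the task alone fixes its length, so that more accuracy requires more data but no more citations. We show that this hope fails once a task has many possible answers, as when a model completes a prompt, or comes with a promise about the data.

**Counterfactual Credit Attribution (CCA).** In the model of Livni et al. (2024), a learner maps a dataset $S$ to a hypothesis and a credit set $C\subseteq S$. For each example $z$, its output conditioned on $z\notin C$ must be $(\varepsilon,\delta)$-close to its output on $S\setminus\{z\}$. We call the case $\varepsilon=\delta=0$ *exact*.

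Such a learner has two resources. It may search a huge sample for the most informative examples and credit them. It may also extract any amount of information from the remaining examples, provided it does so privately. A lower bound has to defeat both at once.

Livni et al. state that binary classes of VC dimension $d$ can be learned from $n$ examples with $O(d\log n)$ credits. They ask whether the dependence on $n$ can be removed, possibly by taking $\varepsilon,\delta>0$. For total binary classes and $\varepsilon>0$, a positive answer follows quickly from sample compression (Remark 4.3). That argument does not reach multiclass classes, partial classes, or exact attribution with noisy labels. These three settings are our subject.

### 1.1 Our contributions

Below, $d$ is the leave-one-out dimension (§2). It is at most the VC dimension for binary classes, total or partial, and at most of the order of the DS dimension for multiclass classes.

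**The optimal amount of credit.** The sample size is driven by the target error $\alpha$, so we phrase the question in terms of $\alpha$.

> *Q1: Can every learnable class be learned with credit independent of $\alpha$?*

It cannot, and we determine the right amount up to a constant factor.

**Theorem (4.2 and 5.1, informal).** *Every class of dimension $d$ and Littlestone dimension $\ell$ can be learned to error $\alpha$ with $O(\min\{\ell,d\log(1/\alpha)\})$ credits. For all $d\le\ell\le\infty$, some partial class and some multiclass class need this many, for every $n$, every $\varepsilon<\infty$, and every $\delta\le 1/(100n)$.*

For total binary classes, finite Littlestone dimension means that no credit is needed at all (Alon et al., 2022). Alon et al. (2021) and Fioravanti et al. (2024) asked whether online learnability still implies private learnability for partial classes and for infinite label sets. The case $d=\ell=1$ answers both questions negatively (Corollary 5.2). We are not aware of an earlier resolution.

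The upper bound also needs an argument. The proof of the $O(d\log n)$ bound of Livni et al. relies on a randomized version of AdaBoost being exactly CCA, and Proposition 4.1 shows that it is not. We give two replacements. One works for every $\varepsilon>0$. The other is exact, and uses the fact that examples carry random identifiers.

**Exact attribution with noisy labels.** In the theorem above, the value of $\varepsilon$ does not affect the answer.

> *Q2: Is exact attribution also free in agnostic learning?*

It is not, even for total binary classes.

**Theorem (6.1, informal).** *For every binary class of VC dimension $d$, agnostic learning to excess error $\alpha$ with exact CCA takes $\widetilde\Theta(d/\alpha)$ credits.*

In contrast, $O(d\log(1/\alpha))$ credits suffice for any $\varepsilon>0$, by Theorem 4.2(b).

### 1.2 Other related work

The closest lower bounds concern more restricted learners. If the credited examples are fixed in advance or selected privately, classes of infinite Littlestone dimension need $\Omega(1/\alpha)$ of them (Alon et al., 2019; Livni et al., 2024). This says nothing about CCA, which learns thresholds with one credit. Partial and multiclass classes can require sample compression schemes of size $(\log n)^{1-o(1)}$ (Alon et al., 2021; Pabbaraju, 2024). Those proofs count side information, which a CCA learner may gather privately without limit. Stable compression schemes (Bousquet et al., 2020) are deterministic exact CCA learners, and Hanneke and Shaeiri (2026) show that they can require size $\Omega(d^2)$.

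Our lower bound uses fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008), brought to privacy by Bun et al. (2014). Attias et al. (2024) use fingerprinting to rule out small compression schemes in convex optimization. Our contribution is to hide the code inside a class of small dimension, and to distribute it so that no few examples reveal most of it. The second step uses classical properties of random tournaments (Erdős, 1963; Erdős and Moser, 1964).

Cohen and Zhang (2026) show that CCA is not preserved by sequential sampling. Proposition 4.1 is an instance of the phenomenon they identified.

## 2 Preliminaries

**Notation.** Domains $\mathcal X$ and label sets $\mathcal Y$ are countable. A *concept* is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, where $\star$ means undefined and always counts as an error. A class is *total* if $\star$ never occurs. By a *partial class* we mean one with $\mathcal Y=\{0,1\}$ in which $\star$ is allowed. A *multiclass class* is a total class with arbitrary $\mathcal Y$.

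A sample or distribution is *realizable* by $\mathcal H$ if some $h\in\mathcal H$ is correct on all of it. Write $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The *excess error* of $h$ is $\mathrm{err}_{\mathcal D}(h)-\inf_{h'\in\mathcal H}\mathrm{err}_{\mathcal D}(h')$.

We state guarantees in expectation. An $(\alpha,\beta)$-PAC learner has expected error at most $\alpha+\beta$, so our lower bounds apply to it as well.

**Dimensions.** For a binary class, $\mathrm{VC}(\mathcal H)$ is the largest size of a set on which all $\{0,1\}$-labelings are realizable.

The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a *shattered tree*. This is a complete binary tree with an instance at each internal node and distinct labels on its two outgoing edges, in which every root-to-leaf path is realizable. The Standard Optimal Algorithm (SOA) makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes on any realizable sequence (Littlestone, 1988; Daniely et al., 2015; Alon et al., 2021).

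The DS dimension is the largest size of a set carrying a finite nonempty family of realizable labelings such that, for every member and every point, another member differs from it at exactly that point.

The *leave-one-out dimension* $d(\mathcal H)$ is the least integer $d\ge1$ for which some deterministic, order-independent learning rule $W$ makes at most $d$ leave-one-out mistakes on every realizable sample. By symmetry, for every realizable $\mathcal D$,
$$\mathbb E_{S\sim\mathcal D^m}\big[\mathrm{err}_{\mathcal D}(W(S))\big]\le \frac d{m+1}.\tag{2.1}$$
The one-inclusion algorithm gives $d(\mathcal H)\le\max\{1,\mathrm{VC}(\mathcal H)\}$ for total and partial binary classes (Haussler et al., 1994; Alon et al., 2021). For multiclass classes, $d(\mathcal H)=O(1+\mathrm{DS}(\mathcal H))$ by Pabbaraju (2026). Our proofs do not use this last fact.

## 3 Learning with Counterfactual Credit Attribution

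A *dataset* is a finite sequence of labeled examples with distinct *identifiers* in $[0,1]$. Identifiers keep repeated examples apart, so that crediting one copy does not credit the others. In a random sample they are independent and uniform, a convention also adopted by da Cunha et al. (2025). We write $S-z$ for $S$ with the example $z$ deleted.

**Definition 3.1 (Livni et al., 2024).** Let $A$ be a randomized algorithm mapping each dataset $S$ to a pair $(h,C)$ with $C\subseteq S$. It is *$(\varepsilon,\delta)$-CCA* if for every $S$ and $z\in S$, either $\Pr[z\in C]=1$, or the law $P$ of $A(S)$ given $z\notin C$ and the law $Q$ of $A(S-z)$ satisfy
$$P(E)\le e^\varepsilon Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\varepsilon P(E)+\delta\qquad\text{for all events }E.$$

Our lower bounds need only the following consequence, which holds in both cases of the definition:
$$\Pr_{A(S)}[E\text{ and }z\notin C]\le e^\varepsilon\Pr_{A(S-z)}[E]+\delta.\tag{3.1}$$
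They allow the learner to use identifiers, and they bound its expected credit. Our upper bounds hold for the worst-case credit, and only Theorem 4.2(a) gives a learner that reads identifiers.

A deterministic learner is exactly CCA when deleting an uncredited example never changes $(h,C)$. Such learners generalize by a standard argument.

**Lemma 3.2.** *Let $A$ be deterministic and exactly CCA with $|C|\le k$. Its expected error from $n$ examples is at most $k/(n+1)$ plus its expected training error on $n+1$ examples.*

*Proof.* Draw $S$ of size $n+1$ and a uniformly random $z\in S$. Then $z$ is a fresh test example for $S-z$. If $A(S-z)$ errs on $z$, then $A(S)$ either credits $z$ or errs on it. ∎

## 4 Imposing CCA on Boosting

Boosting is the natural way to learn from a few selected examples. Consider the following procedure, with parameters $m$, $T$, and $\lambda>1$.

> **Algorithm 1: boosting by sampling.**
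> For $t=1,\dots,T$:
> 1. Give each $z\in S$ weight $w_t(z)=\lambda^{e}$, where $e$ is the number of $f_1,\dots,f_{t-1}$ that err on $z$.
> 2. Draw $m$ examples independently, with probabilities proportional to $w_t$.
> 3. Let $f_t$ be the output of a base learner on these examples.
>
> Return the plurality vote of $f_1,\dots,f_T$, and credit all drawn examples.

Livni et al. (2024) deduce that this procedure is exactly CCA from a stability claim of da Cunha et al. (2025). A single round is indeed exactly CCA. Over several rounds, however, conditioning on never drawing $z$ favors early hypotheses that keep the weight of $z$ small.

### 4.1 Counterexample for boosting with private coins

**Proposition 4.1.** *For all $m\ge1$, $T\ge2$, and $\lambda>1$, there is an empirical risk minimizer for thresholds with which Algorithm 1 is $(\varepsilon,0)$-CCA only if*
$$\varepsilon\ge\frac{m(T-1)}2\ln\frac{2+4\lambda}{3+3\lambda}>0.$$

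*Proof.* Let $S$ consist of $z_j=(j,1)$ for $j=1,2,3$. The base learner returns $x\mapsto\mathbf 1[x\ge a]$, where $a$ is the least positive point it sees. If only $z_1$ is drawn, all weights stay equal. If only $z_3$ is drawn, the weights of $z_1$ and $z_2$ grow by a factor $\lambda$ in each round. Hence $\Pr[C=\{z_3\}]/\Pr[C=\{z_1\}]$ equals
$$\prod_{t=0}^{T-1}\Big(\frac3{1+2\lambda^t}\Big)^m\ \text{ on }S,\qquad \prod_{t=0}^{T-1}\Big(\frac2{1+\lambda^t}\Big)^m\ \text{ on }S-z_2.$$
Conditioning on $z_2\notin C$ does not change the first ratio, so CCA forces the two to be within a factor $e^{2\varepsilon}$. Their quotient is $\prod_t\big((2+4\lambda^t)/(3+3\lambda^t)\big)^m$. Its factors equal $1$ at $t=0$ and increase with $t$. ∎

The proposition exposes a gap in the earlier proof. It does not refute the earlier theorem.

### 4.2 Learners with little credit

There are two ways around the counterexample. We can attach the coins to the data, so that the learner becomes deterministic. Or we can choose all the examples in one step, with a single normalization.

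**Theorem 4.2.** *Let $d=d(\mathcal H)$, $\alpha\in(0,1)$, and $k=15d\lceil\log_2(2/\alpha)\rceil$.*

*(a) There is a deterministic, exactly CCA learner with at most $k$ credits. Its expected error on realizable distributions is at most $\alpha$ whenever $n\ge2k/\alpha$.*

*(b) For every $\varepsilon>0$ there is an $(\varepsilon,0)$-CCA learner with at most $k$ credits that ignores identifiers. Its expected excess error on every distribution is at most*
$$\frac\alpha2+\frac{k\ln n}{\varepsilon n}+\frac kn+\sqrt{\frac{k\ln n}{2n}}.$$

*(c) If $\mathrm{Ldim}(\mathcal H)=\ell<\infty$, there is a deterministic, exactly CCA learner with at most $\ell$ credits. Its expected error on realizable distributions is at most $\ell/(n+1)$.*

The proof is in Appendix A. Part (a) uses weighted min-hashing, in the style of Broder (1997). Part (b) uses the exponential mechanism of McSherry and Talwar (2007). Part (c) is the standard conversion of a mistake bound into a stable compression scheme.

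**Remark 4.3 (Total binary classes).** The proof of (b) applies to any sample compression scheme, by letting the mechanism range over the scheme's messages. Total binary classes have schemes whose size depends only on the VC dimension $d$ (Moran and Yehudayoff, 2016), and size $O(d^2\log^2d)$ suffices (Cai et al., 2026). For these classes and $\varepsilon>0$, the credit is therefore independent of $\alpha$.

## 5 Credit Must Grow with Accuracy

This section shows that Theorem 4.2 is optimal. §5.1 states the result and outlines the proof, §5.2 constructs the hard classes, and §5.3 assembles the argument. The supporting lemmas are proved in Appendix B.

### 5.1 The lower bound

**Theorem 5.1.** *For all integers $1\le d\le\ell$, with $\ell=\infty$ allowed, there is a partial class $\mathcal H$ with $\mathrm{VC}(\mathcal H)\le d$, $d(\mathcal H)\le d$, and $\mathrm{Ldim}(\mathcal H)\le\ell$ for which the following holds.*

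*Let $A$ be $(\varepsilon,\delta)$-CCA with $\varepsilon<\infty$. Suppose that, given $n\ge1$ examples from any realizable distribution, $A$ has expected error at most $\alpha$ and expected credit at most $k$. Then*
$$k+\delta n\ \ge\ \min\Big\{\frac\ell{50},\ d\log_4\frac1{8\alpha}\Big\}\qquad\text{and}\qquad k+\delta n\ \ge\ (1-4\alpha)d.$$

*The same bounds hold for a multiclass class whose DS and leave-one-out dimensions are at most $d$ and whose Littlestone dimension is at most $\ell+1$.*

For $\alpha\le1/16$ and $\delta\le1/(100n)$, the first bound matches Theorem 4.2 up to a constant factor. When $d=\ell$, the second shows that the $\ell$ credits of Theorem 4.2(c) are exactly optimal for partial classes as $\alpha\to0$.

**Corollary 5.2.** *There are a partial class of Littlestone dimension $1$ and a multiclass class of Littlestone dimension at most $2$ with the following property. No $(\varepsilon,\delta)$-differentially private algorithm with $\varepsilon<\infty$ and $\delta<1/(2n)$ learns the class to expected error $1/8$ from $n$ examples.*

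The idea of the construction is to let each instance describe the labels of many other instances. This makes the class easy to learn. The description also contains random entries that act as a fingerprint, and the learner cannot tell which entries are which. We group the instances into blocks, and a directed graph specifies which blocks describe which. We prove three things.

- *Lemma 5.3 (informal):* The dimensions of the class are bounded by the sizes of independent and acyclic sets in the graph.
- *Lemma 5.4 (informal):* A CCA learner can do no better than guessing on a block that no credited example describes.
- *Lemma 5.5 (informal):* There are tournaments without large acyclic sets in which any $j$ blocks leave a $4^{-j}$ fraction of the blocks undescribed.

### 5.2 Construction of the hard classes

Let $G$ be a directed graph on a finite set $B$ of *blocks*, with a loop $b\to b$ at every block. A set $J\subseteq B$ *misses* $b$ if no $a\in J$ has $a\to b$. Let $\mathrm{miss}_G(J)$ be the fraction of blocks that $J$ misses.

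Fix $N\ge1$. The set of *columns* is $\Omega=B\times[N]$, and $b(u)$ denotes the block of column $u$. The columns *visible from* $u$ are
$$K(u)=\{w\in\Omega:\ b(u)\to b(w)\}\setminus\{u\}.$$
The domain consists of a dummy point $\bot$ and all pairs $(u,c)$ with $u\in\Omega$ and $c\in\{0,1\}^{K(u)}$.

The class $\mathcal H_{G,N}$ has one concept for each $s\in\{0,1,\star\}^\Omega$. It is given by $h_s(\bot)=0$ and
$$h_s(u,c)=\begin{cases}s_u&\text{if }c_w=s_w\text{ for all }w\in K(u)\text{ with }s_w\ne\star,\\ \star&\text{otherwise.}\end{cases}$$
Thus an instance on which $h_s$ is defined lists the true label of every visible column that has one. Its entries in the other visible columns are unconstrained.

**Lemma 5.3.** *Let $a(G)$ be the largest number of distinct blocks with no arcs between them. Let $r(G)$ be the largest length of a sequence $b_1,\dots,b_r$ with no arc $b_i\to b_j$ for $i<j$. Then the VC and leave-one-out dimensions of $\mathcal H_{G,N}$ are at most $a(G)$, and its Littlestone dimension is at most $r(G)$.*

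These bounds do not depend on $N$. We may therefore make the fingerprints as long as we like.

### 5.3 Proving Theorem 5.1

The main lemma turns a CCA learner into a small set that nearly dominates $G$.

**Lemma 5.4.** *Suppose an $(\varepsilon,\delta)$-CCA learner has expected error at most $\alpha$ and expected credit at most $k$, given $n\ge1$ examples from any distribution realizable by $\mathcal H_{G,N}$. Then there is a random set $J\subseteq B$ with*
$$\mathbb E|J|\le k+\delta n\qquad\text{and}\qquad\mathbb E[\mathrm{miss}_G(J)]\le4\alpha+\frac{8ne^\varepsilon}{\sqrt N}.$$

**Lemma 5.5.** *For every integer $t\ge0$ there is a tournament $R_t$, with loops added, such that $r(R_t)\le\max\{1,25t\}$ and every set $J$ of its vertices satisfies*
$$\mathrm{miss}_{R_t}(J)\ge4^{-|J|}-4^{-t-1}.$$

*Proof of Theorem 5.1.* Let $G_t$ be the disjoint union of $d$ copies of $R_t$, where $R_0$ is a single vertex. Let $\mathcal H$ be the union of the classes $\mathcal H_{G_t,N}$ over all integers $0\le t\le\ell/(25d)$ and $N\ge1$. We place these classes on disjoint domains, and each concept is undefined outside its own domain.

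Every realizable sample lies in one of these domains. Since $a(G_t)=d$ and $r(G_t)\le\ell$, Lemma 5.3 gives the stated dimension bounds.

Put $\kappa=k+\delta n$, and apply Lemma 5.4 to $G_t$. If $J$ has $j_1,\dots,j_d$ vertices in the $d$ copies, then by convexity
$$\mathrm{miss}_{G_t}(J)\ge\frac1d\sum_{i=1}^d4^{-j_i}-4^{-t-1}\ge4^{-|J|/d}-4^{-t-1}.$$
Take expectations, apply Jensen's inequality, and let $N\to\infty$. This gives
$$4^{-\kappa/d}\le4\alpha+4^{-t-1}\le2\max\{4\alpha,4^{-t-1}\},$$
so $\kappa\ge\min\{d\log_4(1/(8\alpha)),\ d(t+1/2)\}$. For finite $\ell$, the choice $t=\lfloor\ell/(25d)\rfloor$ has $d(t+1/2)\ge d(t+1)/2\ge\ell/50$. For $\ell=\infty$, let $t\to\infty$. This proves the first bound.

For the second, use $G_0$, where $\mathrm{miss}_{G_0}(J)=1-|J|/d$. Letting $N\to\infty$ in Lemma 5.4 gives $1-\kappa/d\le4\alpha$.

**The multiclass version.** As in Pabbaraju (2024), give each concept a distinct *name* and replace its $\star$ labels by that name. Realizable distributions remain realizable, so both lower bounds persist. A name determines its concept, and this controls the three dimensions.

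- In a shattered tree, an edge above the last level is consistent with at least two concepts, so its label is binary. Hence the Littlestone dimension is at most $\ell+1$.
- Consider the rule that outputs the named concept if it sees a name, and otherwise runs the rule for $\mathcal H$. It makes at most $d$ leave-one-out mistakes on a sample with no names, at most one on a sample with one named example, and none otherwise.
- In a family witnessing DS dimension at least $2$, every entry of every labeling is shared with a different labeling. So no entry is a name, and the family is a full binary cube. Hence the DS dimension is at most $d$. ∎

*Proof of Corollary 5.2.* Take $d=\ell=1$ and $k=0$. The second bound gives $\delta n\ge1/2$.

This covers privacy under deletion. If privacy is defined by replacing one example, read $S-z$ in the proof of Lemma 5.4 as $S$ with the content of $z$ replaced by $(\bot,0)$. Inequality (3.1) still holds, and the proof is unchanged. ∎

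**Remark 5.6 (The instances are short).** For given $n$, $\varepsilon$, and $\alpha$, the choices $t=O(\log(1/\alpha))$ and $N=\Theta((ne^\varepsilon/\alpha)^2)$ already give the bounds with $2\alpha$ in place of $\alpha$. The tournaments in Appendix B.3 have $2^{O(t)}$ vertices. So the instances are bit strings of length $\mathrm{poly}(d,n,e^\varepsilon,1/\alpha)$.

## 6 Exact Attribution with Noisy Labels

With noise, a learner must compare hypotheses whose errors differ by $\alpha$. If $\varepsilon>0$, uncredited examples can supply the comparison. If $\varepsilon=\delta=0$, the learner has to pay for it.

**Theorem 6.1.** *Let $0<\alpha\le1/4$.*

*(a) Let $\mathcal H$ be a binary class of VC dimension $d$. Suppose an $(\varepsilon,\delta)$-CCA learner has expected excess error at most $\alpha$ and expected credit at most $k$, given $n$ examples from any distribution. Then*
$$k+(e^\varepsilon-1+\delta)\,n\ge\frac d{32\alpha}.$$

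*(b) Every class with $d(\mathcal H)=d$ has an exactly CCA learner with expected excess error at most $\alpha$. It uses $O\big(\frac d{\alpha^2}\log^2\frac d\alpha\big)$ examples and credits $O\big(\frac d\alpha\log^2\frac d\alpha\big)$ of them.*

The proof is in Appendix C. Part (a) hides the signal in an $O(\alpha)$ fraction of the examples, which the learner cannot recognize.

Part (b) first builds a list of candidates from a small subsample, as in semi-private learning and stable prediction (Alon et al., 2019; Dagan and Feldman, 2020). It then picks a candidate jointly with a tuple of examples on which the candidate is correct, uniformly among all such pairs. A uniform distribution stays uniform under conditioning, which makes the learner exact.

## 7 Discussion and Open Questions

**Random identifiers.** Our exact learner with $O(d\log(1/\alpha))$ credits draws its randomness from identifiers. Without them, we obtain the same credit only for $\varepsilon>0$.

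*Question:* Can an exact learner that ignores identifiers match this bound?

**Small label sets.** The multiclass lower bound uses a separate label for every concept. With two labels and total concepts, the growth in $\alpha$ disappears for $\varepsilon>0$.

*Question:* How does the optimal credit depend on the number of labels?

**Credit versus samples.** Theorem 4.2(a) uses a factor $\log(1/\alpha)$ more examples than the rule in (2.1).

*Question:* Can one learner have $O(d\log(1/\alpha))$ credits and $O(d/\alpha)$ examples?

## A Deferred proofs from Section 4

Throughout, Algorithm 1 uses the base learner $W$ from (2.1), with $m=15d$ and $\lambda=16$. We extend $W$ arbitrarily to non-realizable inputs. For a tuple $I$ of $k=mT$ examples, let $f_I$ be the plurality vote of the outputs of $W$ on the $T$ consecutive groups of $m$ entries of $I$, with ties broken in a fixed way.

**Claim 1.** *On any nonempty realizable dataset, Algorithm 1 has expected training error at most $2^{-T}$.*

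*Proof.* Let $Z_t=\sum_zw_t(z)$. By (2.1), conditional on the earlier rounds, $f_t$ has expected weighted error at most $1/15$. Hence $\mathbb EZ_{t+1}\le2\,\mathbb EZ_t$, and $\mathbb EZ_{T+1}\le2^T|S|$.

If the plurality errs on $z$, then at least $T/2$ of the $f_t$ do, so $w_{T+1}(z)\ge4^T$. The expected number of such $z$ is therefore at most $2^{-T}|S|$. ∎

We also use a standard fact. If $I$ is drawn from a set of size $L$ with probability proportional to weights $\omega_I$, then
$$\mathbb E\ln\frac{\max_{I'}\omega_{I'}}{\omega_I}\le\ln L,\tag{A.1}$$
because the left side is at most the entropy of $I$.

*Proof of Theorem 4.2.* Let $T=\lceil\log_2(2/\alpha)\rceil$.

**(a)** Fix functions $E_{t,j}:[0,1]\to(0,\infty)$, for $t\le T$ and $j\le m$, that turn a uniform identifier into independent $\mathrm{Exp}(1)$ variables. Write $E_{t,j}(z)$ for the value at the identifier of $z$.

Implement draw $j$ of round $t$ by taking the example that minimizes $E_{t,j}(z)/w_t(z)$, with ties broken by identifier. On the empty dataset, return the everywhere undefined hypothesis.

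The weight $w_t(z)$ depends only on $z$ and the earlier draws. By induction on $t$, deleting an example that is never drawn changes no draw. So the learner is exactly CCA on every dataset.

With uniform identifiers, conditional on the labeled examples and the earlier rounds, the minimizers are independent and have probabilities proportional to $w_t$. Claim 1 and Lemma 3.2 then bound the expected error by $2^{-T}+k/(n+1)\le\alpha$.

**(b)** Let $M_S(f)$ be the number of mistakes of $f$ on $S$. Draw $I\in S^k$ with probability proportional to $\exp(-\varepsilon M_S(f_I))$, output $f_I$, and credit the entries of $I$.

Conditioned on $z\notin C$, the tuple ranges over $(S-z)^k$. Each weight is between $e^{-\varepsilon}$ and $1$ times the corresponding weight for $S-z$, and so is their sum. This gives $(\varepsilon,0)$-CCA.

Fix $h^*\in\mathcal H$. Claim 1, applied to the examples on which $h^*$ is correct, gives a tuple with $M_S(f_I)\le M_S(h^*)+\alpha n/2$. If there are no such examples, any tuple will do. By (A.1), the chosen tuple makes at most $k\ln n/\varepsilon$ further mistakes in expectation.

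For each of the $n^k$ choices of positions of $I$, the examples in the other positions are independent of $f_I$. Hoeffding's lemma and the maximal inequality for subgaussian variables give
$$\mathbb E\max_I\big(n\cdot\mathrm{err}_{\mathcal D}(f_I)-M_S(f_I)\big)\le k+\sqrt{nk\ln n/2}.$$
Add these bounds, divide by $n$, and take the infimum over $h^*$.

**(c)** Start with an empty list. While the list has fewer than $\ell$ entries and SOA trained on it errs somewhere in $S$, append the first misclassified example. Output the final hypothesis and credit the list.

Deleting an uncredited example changes no step. On realizable data the output has no training error, since an error would be mistake number $\ell+1$ of SOA. Apply Lemma 3.2. ∎

## B Deferred proofs from Section 5

### B.1 Proof of Lemma 5.3

Suppose $h_s$ is defined at both $(u,c)$ and $(w,c')$, and $b(u)\to b(w)$. Then
$$h_s(w,c')=\begin{cases}c_w&\text{if }w\ne u,\\ h_s(u,c)&\text{if }w=u.\end{cases}\tag{B.1}$$
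So the first labeled example determines the label of the second.

It follows that a shattered set has no arc between the blocks of any two of its points. Likewise, a path in a shattered tree has no arc from the block of an earlier point to that of a later one. The loops force these blocks to be distinct, and $\bot$ cannot occur because its label is fixed. This bounds the VC and Littlestone dimensions.

For the leave-one-out bound, predict by (B.1) whenever some training example allows it, and predict $0$ otherwise. On a realizable sample, a mistake occurs only at a non-dummy example whose block receives no arc from the block of another example. There are at most $a(G)$ of these. ∎

### B.2 Proof of Lemma 5.4

Restrict the learner's hypothesis to the finite domain of $\mathcal H_{G,N}$, and replace every prediction other than $1$ by $0$. This preserves (3.1) and does not increase the error.

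We first trade $\delta$ for a little extra credit. Cohen and Zhang (2026) similarly enforce a likelihood-ratio constraint by choosing a crediting probability for each output.

**Claim 2.** *The credit set can be enlarged to a set $C'$, using only $S$, the output, and fresh coins, so that $\mathbb E|C'\setminus C|\le\delta|S|$ and, for all $z\in S$ and all functions $\psi\ge0$,*
$$\mathbb E_{A(S)}\big[\psi(h)\mathbf 1[z\notin C']\big]\le e^\varepsilon\,\mathbb E_{A(S-z)}[\psi(h)].$$

*Proof.* Let $P_z(f)=\Pr_{A(S)}[h=f,\ z\notin C]$ and $Q_z(f)=\Pr_{A(S-z)}[h=f]$. On output $(f,C)$, add each $z\notin C$ with probability $(1-e^\varepsilon Q_z(f)/P_z(f))_+$. Then
$$\Pr[h=f,\ z\notin C']=\min\{P_z(f),e^\varepsilon Q_z(f)\},$$
which gives the inequality. The probability of adding $z$ is $\sum_f(P_z(f)-e^\varepsilon Q_z(f))_+$, which is at most $\delta$ by (3.1). ∎

Next we record the identity behind the code of Tardos (2008). For $0<q<1$, let $\phi(c,q)=(c-q)/\sqrt{q(1-q)}$, and set $\phi(c,0)=\phi(c,1)=0$. If $c\sim\mathrm{Bern}(q)$, then $\phi(c,q)$ has mean $0$ and variance at most $1$. The *arcsine law* is the law of $\sin^2\theta$ for $\theta$ uniform in $(0,\pi/2)$.

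**Claim 3.** *Let $q$ have the arcsine law, and let $c_1,\dots,c_r$ be independent $\mathrm{Bern}(q)$ bits given $q$. For every $F:\{0,1\}^r\to\mathbb R$,*
$$F(1,\dots,1)-F(0,\dots,0)=\pi\,\mathbb E\Big[F(c)\sum_i\phi(c_i,q)\Big].$$

*Proof.* Let $g(q)=\mathbb E[F(c)\mid q]$. Differentiating the product measure gives
$$g'(q)=\frac{\mathbb E[F(c)\sum_i(c_i-q)\mid q]}{q(1-q)}.$$
Since $dq/d\theta=2\sqrt{q(1-q)}$, we get $dg/d\theta=2\,\mathbb E[F(c)\sum_i\phi(c_i,q)\mid q]$. Integrate over $(0,\pi/2)$. ∎

**The hard distribution.** Choose $p_w$ independently for each column $w$. It is $0$ with probability $1/4$, $1$ with probability $1/4$, and arcsine-distributed otherwise. A *word* is a vector $c\in\{0,1\}^\Omega$ with independent entries $c_w\sim\mathrm{Bern}(p_w)$.

To sample from $\mathcal D_p$, draw a uniform column $u$ and a word $c$. If $p_u\in\{0,1\}$, output the instance $(u,c|_{K(u)})$ with label $p_u$. Otherwise output $(\bot,0)$. This distribution is realized by $h_s$, where $s_w=p_w$ if $p_w\in\{0,1\}$ and $s_w=\star$ otherwise.

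Let $(u_i,c^i)$ generate the training example $z_i$, for $i=1,\dots,n$. Let $c^0$ be one more word, used for testing. Define
$$J=\{b(u_i):\ z_i\in C'\text{ and }z_i\text{ is not a dummy}\}.$$
By Claim 2, $\mathbb E|J|\le k+\delta n$.

For each column $w$, let $y_w=2h(w,c^0|_{K(w)})-1$. Let $\xi_w$ be $1$ if $p_w=1$, $-1$ if $p_w=0$, and $0$ otherwise. Then $(|\xi_w|-\xi_wy_w)/2$ is the indicator that the test example generated by $(w,c^0)$ is not a dummy and is misclassified.

Fix a block $b$, and write $w\in b$ for its $N$ columns. Let $U$ be the indicator that $J$ misses $b$. Let $V_w$ be the indicator that $w\notin\{u_1,\dots,u_n\}$. The error probability $e_b$, given that the test column lies in $b$, satisfies
$$2e_b\ge\frac1N\sum_{w\in b}\mathbb E\big[UV_w|\xi_w|\big]-\frac1N\sum_{w\in b}\mathbb E\big[UV_w\xi_wy_w\big].\tag{B.2}$$

**Step 1: the first sum is large.** The $|\xi_w|$ are independent fair bits, so their average over $b$ has expected distance at most $1/(2\sqrt N)$ from $1/2$. Also, $V_w=0$ for at most $n$ columns. Hence
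$$\frac1N\sum_{w\in b}\mathbb E\big[UV_w|\xi_w|\big]\ge\frac{\mathbb EU}2-\frac1{2\sqrt N}-\frac nN.\tag{B.3}$$

**Step 2: the second sum is a sum of fingerprint scores.** Let $I$ be the set of indices $i$ such that $z_i$ is not a dummy and $b(u_i)\to b$. Fix $w\in b$, and condition on the following:

- the columns $u_1,\dots,u_n$, which we may assume all differ from $w$, and the identifiers;
- all entries of $p$ and of $c^0,\dots,c^n$ outside column $w$.

This fixes $I$, all training labels, and the test instance $(w,c^0|_{K(w)})$. It does not change the joint law of $p_w$ and the bits in column $w$. The dataset is now a function of $(c^i_w)_{i\in I}$ alone. Let $F$ be the expectation of $Uy_w$ over the coins of the learner and of Claim 2, as a function of these bits.

The conditional expectation of $U\xi_wy_w$ is $\frac14(F(1,\dots,1)-F(0,\dots,0))$. Apply Claim 3, recalling that $p_w$ is arcsine-distributed with probability $1/2$ and that $\phi$ vanishes otherwise. After removing the conditioning, we get
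$$\mathbb E\big[UV_w\xi_wy_w\big]=\frac\pi2\,\mathbb E\Big[UV_wy_w\sum_{i\in I}\phi(c^i_w,p_w)\Big].$$

Define the *score* of example $i$ by
$$\Gamma_i(h)=\frac1N\sum_{w\in b}V_w\,y_w\,\phi(c^i_w,p_w).$$
If $i\in I$ and $U=1$, then $z_i\notin C'$, by the definition of $J$. Therefore
$$\frac1N\sum_{w\in b}\mathbb E\big[UV_w\xi_wy_w\big]\le\frac\pi2\sum_{i=1}^n\mathbb E\big[|\Gamma_i(h)|\,\mathbf 1[z_i\notin C']\big].\tag{B.4}$$

**Step 3: uncredited examples have small scores.** Condition on $p$ and on all columns, words, and identifiers. Then $S$ is fixed, and $|\Gamma_i|$ is a fixed nonnegative function of the hypothesis. Claim 2 gives
$$\mathbb E\big[|\Gamma_i(h)|\,\mathbf 1[z_i\notin C']\big]\le e^\varepsilon\,\mathbb E|\Gamma_i(h')|,$$
where $h'$ is the hypothesis returned by $A(S-z_i)$.

Now condition on $p$, the columns, the identifiers, all words except $c^i$, and $h'$. Since $S-z_i$ does not involve $c^i$, the entries of $c^i$ are still independent $\mathrm{Bern}(p_w)$ bits. The coefficients $V_wy_w$ are fixed and lie in $[-1,1]$. So $\Gamma_i(h')$ has conditional mean $0$ and variance at most $1/N$. The right side of (B.4) is therefore at most $\frac\pi2ne^\varepsilon/\sqrt N$.

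**Conclusion.** Substituting into (B.2),
$$e_b\ge\frac14\Pr[J\text{ misses }b]-\Big(\frac14+\frac12+\frac\pi4\Big)\frac{ne^\varepsilon}{\sqrt N}\ge\frac14\Pr[J\text{ misses }b]-\frac{2ne^\varepsilon}{\sqrt N}.$$
The average of $e_b$ over the blocks is at most $\alpha$, which proves the lemma. ∎

### B.3 Proof of Lemma 5.5

It suffices to ensure $\mathrm{miss}(J)\ge4^{-|J|}$ for $1\le|J|\le t$. Indeed, the empty set misses every vertex, and for $|J|>t$ the claimed bound is nonpositive. For $t=0$, a single vertex works.

For $t\ge1$, take a uniformly random tournament on $m=2^{4t+8}$ vertices. Fix $J$ of size $j$, with $1\le j\le t$. Each outside vertex is missed independently with probability $2^{-j}$, so the expected number missed is at least $\frac34m2^{-j}$.

Since $4^{-j}\le\frac122^{-j}$, Hoeffding's inequality bounds the failure probability for $J$ by $\exp(-m4^{-j}/8)\le\exp(-32\cdot4^t)$. There are at most $m^t\le\exp(3\cdot4^t)$ such sets, so the total failure probability is less than $1/2$.

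Next let $r=2\log_2m+2=8t+18$. The expected number of sequences of length $r$ with no forward arc is at most $m^r2^{-r(r-1)/2}=2^{-r/2}<1/2$. So some tournament satisfies the first requirement and also has $r(R_t)\le8t+17\le25t$. ∎

## C Deferred proofs from Section 6

### C.1 Proof of Theorem 6.1(a)

Put $\gamma=e^\varepsilon-1+\delta$. The right side of (3.1) is at most $\Pr_{A(S-z)}[E]+\gamma$. Deleting the members of a set $D\subseteq S$ one at a time therefore gives
$$\Pr_{A(S)}[E\text{ and }C\cap D=\emptyset]\le\Pr_{A(S\setminus D)}[E]+\gamma|D|.\tag{C.1}$$

Let $x_1,\dots,x_d$ be shattered, let $\sigma\in\{0,1\}^d$ be uniform, and let $\eta=4\alpha$. To generate an example, choose $x_j$ uniformly. With probability $\eta$, *mark* the example and label it $\sigma_j$. Otherwise label it by a fair coin. The learner does not see the marks.

The excess error of $h$ is at least $\eta$ times the fraction of $j$ with $h(x_j)\ne\sigma_j$. Hence $\sum_j\Pr[h(x_j)=\sigma_j]\ge3d/4$.

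Let $D_j$ be the set of marked examples at $x_j$. The dataset $S\setminus D_j$ is independent of $\sigma_j$, so (C.1) gives
$$\Pr[h(x_j)=\sigma_j]\le\Pr[C\cap D_j\ne\emptyset]+\frac12+\frac{\gamma\eta n}d.$$
Given $S$ and $\sigma$, the marks are independent of the output, and each example is marked with probability at most $2\eta/(1+\eta)\le2\eta$. Thus $\sum_j\Pr[C\cap D_j\ne\emptyset]\le2\eta k$. Summing over $j$ yields
$$d/4\le2\eta k+\gamma\eta n\le8\alpha(k+\gamma n).\qquad∎$$

### C.2 Proof of Theorem 6.1(b)

Set
$$T=\lceil\log_2(8/\alpha)\rceil,\quad k=15dT,\quad n_0=\lceil8k/\alpha\rceil,\quad \Lambda=k\ln n_0,\quad r=\lceil4\Lambda/\alpha\rceil.$$

**The learner.** If $|S|<n_0$, credit everything and output a fixed hypothesis. Otherwise let $S_0$ be the first $n_0$ examples and $S_1$ the rest.

Call $(I,J)\in S_0^k\times S_1^r$ *valid* if the hypothesis $f_I$ of Appendix A is correct on every entry of $J$. Choose a valid pair uniformly, output $f_I$, and credit $S_0$ together with the entries of $J$. If no pair is valid, output $f_I$ for the first tuple $I$ and credit $S_0$. The credit is at most $n_0+r$, as required.

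**Exactness.** Members of $S_0$ are always credited. For $z\in S_1$, the valid pairs for $S-z$ are exactly the valid pairs for $S$ that avoid $z$. If there are any, conditioning on $z\notin C$ gives the uniform distribution on them. If there are none, then either $z$ is always credited or both datasets produce the same default output.

**Accuracy.** Fix $h^*\in\mathcal H$. For the analysis only, run the learner of Theorem 4.2(a), with the present $T$, on those examples of $S_0$ on which $h^*$ is correct. Call its output $f$.

This filtered learner is deterministic and exactly CCA. By Claim 1 and the proof of Lemma 3.2, the probability that $h^*$ is correct and $f$ is wrong on a fresh example is at most $k/(n_0+1)+2^{-T}\le\alpha/4$. Either $f$ is one of the $f_I$, or it is everywhere undefined and has error $1$. Hence
$$\mathbb E\min_I\mathrm{err}_{\mathcal D}(f_I)\le\mathrm{err}_{\mathcal D}(h^*)+\alpha/4.$$

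Let $a_I$ be the accuracy of $f_I$ on $S_1$, and let $a^*=\max_Ia_I$. If $a^*>0$, the learner picks $I$ with probability proportional to $a_I^r$. Since $a^*-a_I\le\ln(a^*/a_I)$, inequality (A.1) gives $\mathbb E[a^*-a_I]\le\Lambda/r\le\alpha/4$. If $a^*=0$, this bound is trivial.

Finally, take $|S_1|=\lceil8(\Lambda+1)/\alpha^2\rceil$. There are $e^\Lambda$ candidates, all independent of $S_1$, so
$$\mathbb E\max_I\big|1-a_I-\mathrm{err}_{\mathcal D}(f_I)\big|\le\sqrt{\frac{\Lambda+\ln2}{2|S_1|}}\le\frac\alpha4.$$
The expected error is therefore at most $\mathrm{err}_{\mathcal D}(h^*)+\alpha/4+\alpha/4+2\cdot\alpha/4$. Taking the infimum over $h^*$ completes the proof. ∎
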